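\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ut}{\underline{\theta}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\WG}{W\text{-}G}

\begin{document}

\title[The effect of a common competing risk]{The effect of a common competing risk on the stochastic comparison of largest order statistics from Weibull-G and Gompertz Makeham distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We ask whether the usual stochastic order between two parallel systems survives a change in a risk to which all components are exposed alike, such as the Makeham term. The components are independent, with cumulative hazards $\theta_iu+c\Lambda(u)$ on a common time scale. We prove that lowering $c$ preserves the order for all pairs of systems if and only if $\Lambda(Nu)\ge N\Lambda(u)$ for all integers $N\geq1$ and all $u>0$. In particular, a common constant can be subtracted from the parameters $\alpha_i$ of two Weibull-G samples whose other parameters are common. This holds for the smallest and the largest order statistic and for no other. For Gompertz Makeham components with heterogeneous initial mortality and a common rate of ageing $\beta$, the criterion fails. Given two disjoint compact sets of positive values of the Makeham term $\lambda$, there are two such systems, with sufficiently many components, that are ordered throughout the first set and nowhere on the second. In this model the Makeham term can nevertheless be deleted from a valid comparison when $\lambda\ge6\beta$, but not in general when $\lambda/\beta$ is small.
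\end{abstract}

\medskip
MSC 60E15, 62N05, 90B25

\section{Introduction}

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of independent lifetimes $X_1,\dots,X_n$. In reliability theory $X_{1:n}$ is the lifetime of a series system, $X_{n:n}$ that of a parallel system and $X_{k:n}$ that of an $(n-k+1)$-out-of-$n$ system. In life insurance $X_{1:n}$ and $X_{n:n}$ are the times of the first and the last death in a group.

We work with two families of lifetimes. Let $F$ be a distribution function that is continuous and strictly increasing on $[0,\infty)$ with $F(0)=0$, and let $w=F/(1-F)$. The Weibull-G distribution $\WG(\alpha,\beta,\gamma)$ of Bourguignon et al.\ \cite{BSC} has survival function
\[
\exp\{-\alpha\, w(\gamma x)^\beta\},\qquad x>0,\quad \alpha,\beta,\gamma>0 .
\]
The Gompertz Makeham distribution $GM(\alpha,\beta,\lambda)$ has survival function
\[
\exp\Big\{-\lambda x-\frac{\alpha}{\beta}(e^{\beta x}-1)\Big\},\qquad x>0,\quad \alpha,\beta>0,\ \lambda\ge0 .
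\]
We call $\alpha$ the initial mortality and $\beta$ the rate of ageing. The Makeham term $\lambda$ is the rate of a competing risk, such as accidents, that does not depend on age.

Comparisons of heterogeneous samples go back to Pledger and Proschan \cite{PP}, who used majorization in the proportional hazards model. For exponential maxima, Khaledi and Kochar \cite{KK} weakened majorization to the $p$-larger order. Sharper results are available when one sample is homogeneous (Dykstra et al.\ \cite{DKR}, Yu \cite{Yu}) and in multiple-outlier models (Zhao and Balakrishnan \cite{ZB}). Kundu et al.\ \cite{KCB} compared Gompertz Makeham extremes under majorization conditions, allowing Archimedean dependence. Arab et al.\ \cite{AHO} and Torrado \cite{To} recently gave conditions of this type for general marginal models.

Our starting point is the paper of Datta and Gupta \cite{DG}. They proved that weak supermajorization of the initial mortalities orders two Gompertz Makeham maxima whatever the common value of $\lambda$. They also noted that individual Makeham terms enter the sample minimum only through their sum, and concluded that $\lambda$ does not influence the order statistics. This raises a question that sufficient conditions cannot settle. \emph{Suppose that two parallel systems are stochastically ordered, for whatever reason. Do they stay ordered when a risk common to all their components is changed?} We have not found this question in the literature.

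In this paper we answer it for components with cumulative hazards $\theta_iu+c\Lambda(u)$. Raising $c$ can destroy the order (Example 2). Lowering $c$ preserves it for all pairs of systems exactly when
\begin{equation}\label{star}
\Lambda(Nu)\ge N\Lambda(u)\qquad\text{for all } u>0 \text{ and } N=1,2,\dots
\end{equation}
(Theorems \ref{cancel} and \ref{dich}). No majorization is assumed. Condition \eqref{star} is a weak form of the new better than used property, and it holds when $\Lambda$ is convex. If it fails, then as $c$ varies the order can appear and disappear any prescribed number of times, for suitable systems with enough components.

The two terms of the Gompertz Makeham law fall on opposite sides of this criterion. If the components differ only in their Makeham terms, the common Gompertz term can always be reduced (Theorem \ref{gm1}). If they differ only in initial mortality, the order can follow any pattern on two disjoint compact sets of positive values of $\lambda$ (Theorem \ref{gm3}). In the latter model, whether $\lambda$ can be deleted altogether depends on the ratio $\lambda/\beta$ (Theorem \ref{gm4}). Our main tool is the classical cyclotomic identity, for which we refer to Metropolis and Rota \cite{MR}.

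Section 2 contains the definitions and lemmas. The general results and their Weibull-G cases are in Section 3, and the Gompertz Makeham distribution is treated in Section 4. Section 5 concludes.

\section{Definitions}

We write $X\le_{st}Y$ (the usual stochastic order \cite{SS}) if $P(X>x)\le P(Y>x)$ for all $x$. Throughout, $X_1,\dots,X_n$ are independent, and so are $Y_1,\dots,Y_n$.

\subsection{Vector majorization}
Let $\ut,\ut^*\in(0,\infty)^n$ be arranged increasingly. The vector $\ut$ is \emph{weakly supermajorized} by $\ut^*$, written $\ut\prec^w\ut^*$, if $\sum_{i\le k}\theta_i\ge\sum_{i\le k}\theta^*_i$ for every $k$. This implies $\sum h(\theta_i)\le\sum h(\theta_i^*)$ for all decreasing convex $h$; see \cite{MOA}. The vector $\ut^*$ is \emph{$p$-larger} than $\ut$ if $\prod_{i\le k}\theta_i\ge\prod_{i\le k}\theta^*_i$ for every $k$. These orders are used only for comparison with earlier work.

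\subsection{Components with a common risk}
A \emph{common risk} is a continuous nondecreasing function $\Lambda:[0,\infty)\to[0,\infty)$ with $\Lambda(0)=0$. Let $R$ be an increasing bijection of $[0,\infty)$, let $\ut,\ut^*\in(0,\infty)^n$, and suppose that
\[
P(X_i>x)=e^{-\theta_iR(x)-\Lambda(R(x))},\qquad P(Y_i>x)=e^{-\theta^*_iR(x)-\Lambda(R(x))}.
\]
The common risk thus has the same law for every component, but strikes the components independently. We write
\[
\ut\le_\Lambda\ut^*\qquad\text{if}\qquad X_{n:n}\le_{st}Y_{n:n}.
\]
The substitution $u=R(x)$ shows that this relation does not depend on $R$. The \emph{order set} of the pair is
\[
S_\Lambda(\ut,\ut^*)=\{c\ge0:\ \ut\le_{c\Lambda}\ut^*\}.
\]
For $u>0$, $s\ge0$ and a function $f$ that decays exponentially, put
\begin{gather*}
\ell(u)=\frac1u\sum_{i=1}^n\big(e^{-\theta_i^*u}-e^{-\theta_iu}\big),\qquad
\Delta(u,s)=\sum_{i=1}^n\log\frac{1-e^{-\theta_iu-s}}{1-e^{-\theta^*_iu-s}},\\
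K_\Lambda f(u)=\sum_{j\ge1}e^{-(j-1)\Lambda(u)}f(ju).
\end{gather*}

\begin{lem}\label{series}
We have $\Delta(u,s)=u\sum_{j\ge1}e^{-js}\ell(ju)$, and
\[
\ut\le_\Lambda\ut^*\iff \Delta(u,\Lambda(u))\ge0\ \ \forall u>0\iff K_\Lambda\ell(u)\ge0\ \ \forall u>0 .
\]
\end{lem}

\begin{proof}
Expand each logarithm by $\log(1-z)=-\sum_j z^j/j$. For $u=R(x)$, the logarithm of $P(X_{n:n}\le x)/P(Y_{n:n}\le x)$ is $\Delta(u,\Lambda(u))=ue^{-\Lambda(u)}K_\Lambda\ell(u)$.
\end{proof}

\subsection{Necklace polynomials}
Let $\mu$ be the M\"obius function. The \emph{necklace polynomials} \cite{MR} are
\[
M_N(z)=\frac1N\sum_{j\mid N}\mu(j)z^{N/j},\qquad N\ge1 .
\]
M\"obius inversion gives $\sum_{N\mid m}NM_N(z)=z^m$. Expanding the exponentials gives
\begin{equation}\label{neck}
NM_N(e^t)=\sum_{k\ge0}\frac{(Nt)^k}{k!}\prod_{p\mid N}(1-p^{-k}),
\end{equation}
where $p$ runs over primes. Hence $M_N(z)\ge0$ for all real $z\ge1$. The next lemma is the cyclotomic identity $1-zt=\prod_N(1-t^N)^{M_N(z)}$ in our notation.

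\begin{lem}\label{cyc}
For $u>0$ and $0\le s\le s'$,
\[
\Delta(u,s)=\sum_{N\ge1}M_N(e^{s'-s})\,\Delta(Nu,Ns').
\]
\end{lem}

\begin{proof}
By Lemma \ref{series}, the right side equals
\[
u\sum_{m\ge1}e^{-ms'}\ell(mu)\sum_{N\mid m}NM_N(e^{s'-s})=u\sum_{m\ge1}e^{-ms}\ell(mu).
\]
The rearrangement is allowed because $M_N(e^{s'-s})\ge0$ and $\ell$ decays exponentially.
\end{proof}

\subsection{Construction of systems}
The following lemma turns a finite set of linear inequalities into a pair of systems.

\begin{lem}\label{real}
Let $\Lambda$ be a common risk and let $A,B_1,\dots,B_r$ be nonempty compact subsets of $[0,\infty)$. Let $u_1,\dots,u_r>0$ have pairwise irrational ratios. Suppose that for each $t\le r$ there is a finitely supported real sequence $(a^{(t)}_j)_{j\ge1}$ such that
\begin{enumerate}[(i)]
\item $\sum_j e^{-(j-1)c\Lambda(Nu_t)}a^{(t)}_{Nj}\ge0$ for all $N\ge1$ and $c\in A$;
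\item $\sum_j e^{-(j-1)c\Lambda(u_t)}a^{(t)}_{j}<0$ for all $c\in B_t$.
\end{enumerate}
Then for some $n$ there are $\ut,\ut^*\in(0,\infty)^n$ with $\sum\theta_i=\sum\theta_i^*$ such that $S_\Lambda(\ut,\ut^*)$ contains $A$ and is disjoint from $B_1\cup\dots\cup B_r$.
\end{lem}

\begin{proof}
We first find a continuous $f$ with compact support in $(0,\infty)$ such that
\begin{equation}\label{goal}
K_{c\Lambda}f\ge0\ \text{ on }(0,\infty)\quad(c\in A),\qquad K_{c\Lambda}f(u_t)<0\quad(c\in B_t,\ t\le r).
\end{equation}
Let $D=\{ju_t:j\ge1,\ t\le r\}$. This set is locally finite, and each of its points determines $j$ and $t$. Put $\tau=\frac12\min_t u_t$, and choose $T$ with $ju_t<T$ whenever $a_j^{(t)}\neq0$. Using narrow tent functions, choose a continuous, compactly supported $f_0$ that vanishes on $[0,\tau]$, is nonnegative on $[T,\infty)$, and satisfies
\[
f_0(ju_t)=a^{(t)}_j+\varepsilon\ \text{ if }ju_t\le T,\qquad f_0(ju_t)=0\ \text{ if }ju_t>T .
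\]
By (ii) and compactness, we can fix $\varepsilon>0$ so small that $K_{c\Lambda}f_0(u_t)<0$ for all $c\in B_t$ and all $t$. By (i), $K_{c\Lambda}f_0\ge\varepsilon$ on $D\cap(0,T]$ for $c\in A$. Therefore the compact set
\[
E=[\tau/2,\tau]\cup\Big\{v\in[\tau,T]:\ \min_{c\in A}K_{c\Lambda}f_0(v)\le0\Big\}
\]
does not meet $D$. Take a continuous $h\ge0$ with compact support in $(0,\infty)$, equal to $1$ on $E$ and to $0$ on $D$. Put $f=f_0+Ch$ with $C=4T\|f_0\|_\infty/\tau$.

As $f=f_0$ on $D$, the second part of \eqref{goal} holds. For the first part let $c\in A$ and $v>0$. At most $T/v$ multiples of $v$ give a negative value of $f$. They lie in $(\tau,T)$, and $f\ge-\|f_0\|_\infty$ there. There are four cases.
\begin{itemize}
\item If $v\ge T$, every term of $K_{c\Lambda}f(v)$ is nonnegative.
\item If $v\in[\tau/2,T]\setminus E$, then $K_{c\Lambda}f(v)\ge K_{c\Lambda}f_0(v)>0$.
\item If $v\in E$, then $K_{c\Lambda}f(v)\ge C-(T/v)\|f_0\|_\infty\ge0$.
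\item If $v<\tau/2$, at least $\lfloor\tau/(2v)\rfloor\ge\tau/(4v)$ multiples of $v$ lie in $[\tau/2,\tau]$, where $f=C$. Their weights $e^{-(j-1)c\Lambda(v)}$ are at least those of the later multiples. Since $C\tau/(4v)=(T/v)\|f_0\|_\infty$, we get $K_{c\Lambda}f(v)\ge0$.
\end{itemize}
This proves \eqref{goal}.

Now put $z=e^{-u}$. The function $g(z)=uf(u)/\{z(1-z)^2\}$ extends continuously to $[0,1]$. Given $\delta>0$, the Weierstrass theorem provides a polynomial $P$ with rational coefficients and $0\le P-g\le\delta$ on $[0,1]$. Then $\tilde f(u)=z(1-z)^2P(z)/u$ satisfies $0\le\tilde f-f\le\delta e^{-u}$. The weights in $K_{c\Lambda}$ lie in $(0,1]$, so $\tilde f$ also satisfies \eqref{goal} when $\delta$ is small.

A positive multiple of $z(1-z)^2P(z)$ has the form $\sum_{k\ge1}n_kz^k$ with integers $n_k$ and $\sum n_k=\sum kn_k=0$. Enter $k$ into $\ut^*$ exactly $n_k$ times if $n_k>0$, and into $\ut$ exactly $-n_k$ times if $n_k<0$. The two vectors have the same length and the same sum, and $\ell$ is a positive multiple of $\tilde f$. Lemma \ref{series} completes the proof.
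\end{proof}

\begin{lem}\label{pattern}
Let $\Lambda$ be a common risk and let $A,B$ be nonempty compact subsets of $[0,\infty)$. Suppose that there are a prime $p$ and a bounded nonempty open interval $I\subset(0,\infty)$ such that, for all $u\in I$,
\begin{equation}\label{pat}
\operatorname{dist}(A,B)\,\Lambda(u)\ge1,\qquad p\,(\min B)\,\Lambda(u)-(\max A)\,\Lambda(pu)\ge3 .
\end{equation}
Then there are $\ut,\ut^*$ with equal sums such that $S_\Lambda(\ut,\ut^*)$ contains $A$ and is disjoint from $B$.
\end{lem}

\begin{proof}
Let $H=\sup_I\Lambda$. Cover $B$ by finitely many sets $B_t=\{c\in B:|c-c_t|\le1/(4H)\}$ with $c_t\in B$, and choose points $u_t\in I$ with pairwise irrational ratios. Fix $t$ and write $u=u_t$, $\rho=e^{-c_t\Lambda(u)}$ and $Q=e^{-(\max A)\Lambda(pu)}$. Define
\[
a_{p-1}=\tfrac34\rho^2,\qquad a_p=-2\rho,\qquad a_{p+1}=1,\qquad a_{2p}=2\rho/Q,
\]
and $a_j=0$ otherwise. We verify the hypotheses of Lemma \ref{real}.

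The only negative entry is $a_p$, and $p$ is prime, so (i) is clear unless $N=1$ or $N=p$. For $N=p$ and $c\in A$ the sum is $a_p+e^{-c\Lambda(pu)}a_{2p}\ge0$. For $N=1$, put $q=e^{-c\Lambda(u)}$ and $y=q/\rho$. Then
\[
\sum_jq^{j-1}a_j=q^{p-2}\rho^2\Big[(y-1)^2-\frac14+\frac{2yq^p}{Q}\Big].
\]
If $c\in A$, then $|\log y|\ge1$. Hence $|y-1|>1/2$ and the bracket is positive, which gives (i). If $c\in B_t$, then $|\log y|\le1/4$, and $q^p/Q\le e^{-3}$ by \eqref{pat}. The bracket is then at most $0.09-0.25+0.13<0$, which gives (ii).
\end{proof}

We also need an elementary inequality. Put $\psi(y)=\int_0^yxe^{-x}\,dx=1-(1+y)e^{-y}$.

\begin{lem}\label{elem}
For $\nu\ge1$ and $y>0$ we have $y\{(1+y/\nu)^{-\nu}-e^{-y}\}\le2\psi(y)/\nu$.
\end{lem}

\begin{proof}
Let $h(x)=(1+x/\nu)^{\nu-1}$. Differentiation shows that
\[
1-(1+y/\nu)^\nu e^{-y}=\frac1\nu\int_0^yxe^{-x}h(x)\,dx .
\]
The function $h$ is nondecreasing and $e^{-x}$ is decreasing. Chebyshev's integral inequality for the measure $x\,dx$ therefore gives
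\[
\int_0^yxe^{-x}h(x)\,dx\le\frac{2\psi(y)}{y^2}\int_0^yxh(x)\,dx\le\frac{2\psi(y)}{y}\int_0^yh(x)\,dx\le\frac{2\psi(y)}{y}(1+y/\nu)^\nu .
\]
Multiplying by $y(1+y/\nu)^{-\nu}/\nu$ gives the result.
\end{proof}

\section{Results}

\subsection{Results for the largest order statistic with a common risk}
The first theorem says that a common risk satisfying \eqref{star} can be replaced by any smaller one.

\begin{theorem}\label{cancel}
Let $\Lambda$ be a common risk satisfying \eqref{star}, and let $\Lambda_0$ be any common risk with $\Lambda_0\le\Lambda$. Then, for every $n$ and all $\ut,\ut^*\in(0,\infty)^n$,
\[
\ut\le_\Lambda\ut^*\ \Rightarrow\ \ut\le_{\Lambda_0}\ut^* .
\]
\end{theorem}

\begin{proof}
Assume $\ut\le_\Lambda\ut^*$. By Lemma \ref{series} it is enough to show, for every $u>0$, that
\begin{equation}\label{claim}
\Delta(u,s)\ge0\qquad\text{for all } 0\le s\le\Lambda(u).
\end{equation}
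This is trivial if $\ell\equiv0$. Otherwise $u\ell(u)$ is a nonzero finite sum of exponentials, so $\ell$ has a constant strict sign on some half-line $[u_0,\infty)$. The sign is positive, because $K_\Lambda\ell(u_0)\ge0$. Hence \eqref{claim} holds for $u\ge u_0$.

Suppose that \eqref{claim} holds on $[v,\infty)$. Let $u\ge v/2$ and $0\le s\le\Lambda(u)$. By Lemma \ref{cyc},
\[
\Delta(u,s)=\sum_{N\ge1}M_N\big(e^{\Lambda(u)-s}\big)\,\Delta\big(Nu,N\Lambda(u)\big),
\]
and all the coefficients are nonnegative. The term $N=1$ is nonnegative because $\ut\le_\Lambda\ut^*$. For $N\ge2$ we have $Nu\ge v$ and $N\Lambda(u)\le\Lambda(Nu)$, so these terms are nonnegative by \eqref{claim} at $Nu$. Thus \eqref{claim} holds on $[v/2,\infty)$. By induction it holds on $[2^{-k}u_0,\infty)$ for every $k$.
\end{proof}

The next result shows that \eqref{star} is the exact condition, and that there is no intermediate behaviour.

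\begin{theorem}\label{dich}
Let $\Lambda$ be a common risk.
\begin{enumerate}[(a)]
\item If \eqref{star} holds, every order set $S_\Lambda(\ut,\ut^*)$ is empty, or an interval $[0,c^*]$ with $c^*\geq0$, or $[0,\infty)$.
\item If \eqref{star} fails, then for every $m$ there are $n$ and $\ut,\ut^*\in(0,\infty)^n$ such that $S_\Lambda(\ut,\ut^*)$ has at least $m$ connected components.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The order set is closed, since $\Delta(u,c\Lambda(u))$ is continuous in $c$. Each $c\Lambda$ satisfies \eqref{star}, so by Theorem \ref{cancel} the set contains $[0,c]$ whenever it contains $c$.

(b) If the inequality in \eqref{star} held for all prime $N$, it would hold for all $N$ by iteration. So $p\Lambda(u_0)>\Lambda(pu_0)$ for some prime $p$ and some $u_0>0$. By continuity there are $\varepsilon,H>0$ and a bounded open interval $I\ni u_0$ on which
\[
\Lambda(u)\ge\varepsilon,\qquad p\Lambda(u)-\Lambda(pu)\ge\varepsilon,\qquad \Lambda(pu)\le H .
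\]
Put $c_j=C+j/\varepsilon$ for $1\le j\le 2m$, where $C>0$. Let $A$ consist of the $c_j$ with odd $j$, and $B$ of those with even $j$. On $I$ we have $\operatorname{dist}(A,B)\Lambda(u)\ge1$ and
\[
p(\min B)\Lambda(u)-(\max A)\Lambda(pu)\ge C\varepsilon-2mH/\varepsilon ,
\]
which is at least $3$ for large $C$. Lemma \ref{pattern} gives an order set that contains $c_1,c_3,\dots,c_{2m-1}$ and omits $c_2,c_4,\dots,c_{2m}$.
\end{proof}

For an unbounded risk that grows more slowly than the individual ones, the pattern can be placed anywhere.

\begin{theorem}\label{univ}
Let $\Lambda$ be a common risk with $\Lambda(u)\to\infty$ and $\Lambda(u)/u\to0$ as $u\to\infty$. Let $A,B$ be disjoint nonempty compact subsets of $(0,\infty)$. Then there are $n$ and $\ut,\ut^*\in(0,\infty)^n$ with equal sums such that $S_\Lambda(\ut,\ut^*)$ contains $A$ and is disjoint from $B$.
\end{theorem}

\begin{proof}
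Choose $v$ with $\operatorname{dist}(A,B)\Lambda(v)\ge1$. Since $\Lambda(2pv)=o(p)$, a sufficiently large prime $p$ satisfies $p(\min B)\Lambda(v)-(\max A)\Lambda(2pv)\ge3$. Then \eqref{pat} holds on $I=(v,2v)$, and Lemma \ref{pattern} applies.
\end{proof}

It is easy to identify the comparisons that no common risk can disturb. They are given by the Laplace transform order \cite[Chapter 5]{SS} between the empirical distributions of the parameters.

\begin{theorem}\label{lap}
Let $\Lambda$ be a common risk that is positive on $(0,\infty)$. The following are equivalent:
\begin{enumerate}[(a)]
\item $S_\Lambda(\ut,\ut^*)$ is unbounded;
\item $\sum_ie^{-\theta_iu}\le\sum_ie^{-\theta_i^*u}$ for all $u>0$;
\item $\ut\le_{\Lambda_0}\ut^*$ for every common risk $\Lambda_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (b) says that $\ell\ge0$. As $K_{c\Lambda}\ell(u)\to\ell(u)$ when $c\to\infty$, Lemma \ref{series} shows that (a) implies (b). It also shows that (b) implies (c), and (c) clearly implies (a).
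\end{proof}

\begin{example}
The condition $\ut\prec^w\ut^*$ implies (b), which explains why the comparison of Gompertz Makeham maxima in \cite{DG} does not involve $\lambda$. The converse is false. For $\ut=(2,2,5)$ and $\ut^*=(1,4,4)$ we have $u\ell(u)=z(1-z)^3(1+z)\ge0$ with $z=e^{-u}$, although $2+2<1+4$.
\end{example}

\subsection{Results for Weibull-G components}
Here $R(x)=w(\gamma x)^\beta$. When the common risk is also Weibull-G, the outcome is decided by the two shape parameters.

\begin{theorem}\label{wg1}
Let $X_i$ be the minimum of independent $\WG(\alpha_i,\beta,\gamma)$ and $\WG(c,\beta_0,\gamma)$ variables, and define $Y_i$ in the same way with $\alpha_i^*$.
\begin{enumerate}[(a)]
\item If $\beta_0\ge\beta$, the relation $X_{n:n}\le_{st}Y_{n:n}$ is preserved when $c$ is lowered or the second variable is removed.
\item If $\beta_0<\beta$, then for any disjoint nonempty compact sets $A,B\subset(0,\infty)$ there are $n,\ua,\ua^*$ for which this relation holds for every $c\in A$ and for no $c\in B$.
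\end{enumerate}
\end{theorem}

\begin{proof}
The common risk is $cu^{\beta_0/\beta}$. Apply Theorem \ref{cancel} in case (a) and Theorem \ref{univ} in case (b).
\end{proof}

For $\beta_0=\beta$, part (a) says that a common constant may be subtracted from all the parameters. Taking $w(x)=x$ and $\beta=\gamma=1$, this covers the hazard rates of exponential components. The property is special to the two extremes.

\begin{theorem}\label{wg2}
For $c\ge0$ let $X_i^{(c)}\sim\WG(\alpha_i+c,\beta,\gamma)$ and $Y_i^{(c)}\sim\WG(\alpha^*_i+c,\beta,\gamma)$. Fix $1\le k\le n$. The implication
\[
X^{(c)}_{k:n}\le_{st}Y^{(c)}_{k:n}\ \Rightarrow\ X^{(0)}_{k:n}\le_{st}Y^{(0)}_{k:n}
\]
holds for all $c>0$ and all $\ua,\ua^*\in(0,\infty)^n$ if and only if $k=1$ or $k=n$.
\end{theorem}

\begin{proof}
For $k=1$ both sides mean $\sum\alpha_i\ge\sum\alpha_i^*$. The case $k=n$ is Theorem \ref{wg1}(a). Let $1<k<n$. After the time change $u=R(x)$ the components are exponential.

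For a vector of rates $\rho$, let $D$ be the set of components that have failed by time $u$, and put
\[
\delta_i(\rho,u)=P_\rho\big(i\in D\ \big|\ |D|=k-1\big).
\]
Under this conditioning the probability of a set is proportional to the product of the odds $o_i=e^{\rho_iu}-1$ of its members. For $\rho^0=(0,1,\dots,n-1)$ we have $\delta_1(\rho^0,1)=0$ and $\delta_2(\rho^0,1)>0$. Put $\eta=\delta_2(\rho^0,1)/2$.

Let $U=\{\rho:|\rho_i-i|\le1/4\text{ for all }i\}$ and $\rho\in U$. Since $k-1\le n-2$, a set of size $k-1$ that contains $2$ omits some $j\ge3$. Replacing $2$ by $j$ multiplies its probability by $o_j/o_2\ge e^{u/2}$. Hence $\delta_2\le2^ne^{-u/2}$, and so $\delta_2\le\eta$ for $u\ge u_0$, say. For $0<u\le u_0$ and $\rho\in U$ the numbers $o_i/u$ lie between two positive constants. As $k\geq2$, it follows that $\delta_1\ge1/C$ there for some $C>0$. Thus $\Phi=\eta+C\delta_1-\delta_2$ satisfies
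\[
\Phi\ge0\ \text{ on }U\times(0,\infty),\qquad \Phi(\rho^0,1)=-\eta<0 .
\]

Let $e_1,e_2$ be the first two unit vectors, let $\mathbf 1=(1,\dots,1)$, and put
\[
v=\frac{\eta+C-1}{n-k+1}\,\mathbf 1-Ce_1+e_2 .
\]
Since $\sum_i(1-\delta_i)=n-k+1$, we have $\Phi=\sum_iv_i(1-\delta_i)$. The survival function of the $k$-th order statistic at $u$ is $P_\rho(|D|\le k-1)$, and its derivative in $\rho_i$ is $-uP_\rho(|D|=k-1,\ i\notin D)$. Therefore
\begin{equation}\label{dir}
\frac{d}{dt}P_{\rho-tv}(|D|\le k-1)=u\,P_{\rho-tv}(|D|=k-1)\,\Phi(\rho-tv,u).
\end{equation}
Choose $\ua=\rho^0+\varepsilon_0e_1$ with $0<\varepsilon_0<1/4$ so small that $\Phi(\ua,1)<0$. Put $\ua^*=\ua-\varepsilon v$. For small $\varepsilon>0$ this vector is positive, and the segment from $\ua+\mathbf 1$ to $\ua^*+\mathbf 1$ lies in $U$. Integrating \eqref{dir} gives $X^{(1)}_{k:n}\le_{st}Y^{(1)}_{k:n}$. On the other hand, \eqref{dir} at $\rho=\ua$ and $u=1$ shows that $X^{(0)}_{k:n}\le_{st}Y^{(0)}_{k:n}$ fails for small $\varepsilon$.
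\end{proof}

\section{Gompertz Makeham distribution}

Either term of the Gompertz Makeham hazard can play the part of the common risk. We take the two cases in turn.

\subsection{Results for heterogeneous Makeham terms}

\begin{theorem}\label{gm1}
Let $X_i\sim GM(\alpha,\beta,\lambda_i)$ and $Y_i\sim GM(\alpha,\beta,\lambda_i^*)$ with $\lambda_i,\lambda_i^*>0$, and suppose that $X_{n:n}\le_{st}Y_{n:n}$. Let $0<\alpha'\le\alpha$, $0<\beta'\le\beta$ and $0\le c<\min_i\min(\lambda_i,\lambda_i^*)$. Then the same order holds for $X_i\sim GM(\alpha',\beta',\lambda_i-c)$ and $Y_i\sim GM(\alpha',\beta',\lambda_i^*-c)$.
\end{theorem}

\begin{proof}
Take $R(x)=x$, $\theta_i=\lambda_i-c$ and $\theta^*_i=\lambda^*_i-c$. The common risk $\Lambda(u)=cu+\alpha(e^{\beta u}-1)/\beta$ is convex, so it satisfies \eqref{star}. It dominates $\Lambda_0(u)=\alpha'(e^{\beta'u}-1)/\beta'$, and Theorem \ref{cancel} applies.
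\end{proof}

\subsection{Results for heterogeneous initial mortality}
For the rest of this section let
\[
X_i\sim GM(\alpha_i,\beta,\lambda),\qquad Y_i\sim GM(\alpha_i^*,\beta,\lambda).
\]
With $R(x)=(e^{\beta x}-1)/\beta$ the common risk is $\lambda\Lambda_\beta$, where
\[
\Lambda_\beta(u)=\beta^{-1}\log(1+\beta u).
\]
This function violates \eqref{star}. Theorem \ref{cancel} still yields an exact test for comparisons that are valid at every rate of ageing.

\begin{theorem}\label{gm2}
Fix $\ua,\ua^*$ and $\lambda_0\ge0$. The following are equivalent:
\begin{enumerate}[(a)]
\item the maximum of independent exponential variables with rates $\lambda_0+\alpha_i$ is smaller, in the usual stochastic order, than that with rates $\lambda_0+\alpha_i^*$;
\item $X_{n:n}\le_{st}Y_{n:n}$ for $\lambda=\lambda_0$ and every $\beta>0$;
\item $X_{n:n}\le_{st}Y_{n:n}$ for every $\lambda\in[0,\lambda_0]$ and every $\beta>0$.
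\end{enumerate}
\end{theorem}

\begin{proof}
Statement (a) is $\ua\le_\Lambda\ua^*$ for $\Lambda(u)=\lambda_0u$. Since $\lambda\Lambda_\beta(u)\le\lambda_0u$ for $\lambda\le\lambda_0$, Theorem \ref{cancel} gives (c). Clearly (c) implies (b). Letting $\beta\to0$ in (b) gives (a).
\end{proof}

\begin{example}
Let $\ua=(2,2,7)$ and $\ua^*=(1,5,5)$. The two series systems have the same distribution. We show that, for every $\beta>0$,
\[
X_{3:3}\le_{st}Y_{3:3}\iff\lambda\le1 .
\]
For $\lambda_0=1$ and $z=e^{-x}$, the distribution functions in Theorem \ref{gm2}(a) differ by
\[
(1-z^3)^2(1-z^8)-(1-z^2)(1-z^6)^2=z^2(1-z)^2(1-z^2)(1-z^3)^2\ge0 .
\]
So the order holds for $\lambda\le1$. It fails for $\lambda>1$, because as $x\to0$,
\[
P(X_{3:3}\le x)-P(Y_{3:3}\le x)=3(1-\lambda)x^3+O(x^4).
\]
Here $\ua\prec^w\ua^*$ does not hold. Nor is $\ua^*+\lambda\mathbf 1$ $p$-larger than $\ua+\lambda\mathbf 1$ for any $\lambda\geq0$, since $(1+\lambda)(5+\lambda)>(2+\lambda)^2$.
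\end{example}

At a fixed rate of ageing there need not be a single threshold as in this example.

\begin{theorem}\label{gm3}
Fix $\beta>0$ and disjoint nonempty compact sets $A,B\subset(0,\infty)$. There are $n$ and $\ua,\ua^*\in(0,\infty)^n$ such that $X_{1:n}$ and $Y_{1:n}$ have the same distribution for every $\lambda$, while $X_{n:n}\le_{st}Y_{n:n}$ holds for every $\lambda\in A$ and for no $\lambda\in B$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{univ} to $\Lambda_\beta$. The minima have the same distribution because $\sum\alpha_i=\sum\alpha_i^*$.
\end{proof}

\subsection{When the Makeham term is deleted}
Theorem \ref{gm3} does not allow $0\in B$. So it leaves open whether a comparison under Makeham's law carries over to the pure Gompertz law. The answer depends on $\lambda/\beta$.

\begin{theorem}\label{gm4}
There is an absolute constant $\kappa_0>0$ such that the following hold for all $\beta>0$.
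\begin{enumerate}[(a)]
\item If $\lambda\ge6\beta$ and $X_{n:n}\le_{st}Y_{n:n}$, then the order also holds with $\lambda$ replaced by $0$.
\item If $0<\lambda\le\kappa_0\beta$, there are $n,\ua,\ua^*$ such that $X_{n:n}\le_{st}Y_{n:n}$, but the order fails with $\lambda$ replaced by $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\kappa=\lambda/\beta$ and $\Lambda=\lambda\Lambda_\beta$. For fixed $u>0$ let
\[
q_N=e^{-\Lambda(Nu)}=(1+N\beta u)^{-\kappa},
\]
and define $d_1,d_2,\dots$ recursively by
\begin{equation}\label{dm}
\sum_{Nj=m}d_Nq_N^{\,j-1}=1,\qquad m\ge1 .
\end{equation}
Then
\begin{equation}\label{dual}
\sum_{m\geq1}a_m=\sum_{N\geq1}d_N\sum_{j\geq1}q_N^{\,j-1}a_{Nj}
\end{equation}
for every finitely supported sequence $(a_m)$. If all $d_N\ge0$, this also holds for every absolutely summable sequence.

\smallskip
(a) We show that all $d_m\ge0$ when $\kappa\ge6$. Then \eqref{dual} with $a_m=\ell(mu)$ gives
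\[
K_0\ell(u)=\sum_Nd_N\,K_\Lambda\ell(Nu)\ge0 ,
\]
and Lemma \ref{series} yields the result, since $u$ is arbitrary.

Let $\sigma=\Lambda(u)$, so that $q_1=e^{-\sigma}$. From $1+N\beta u\le(1+\beta u)^N$ and $\sigma\le\kappa\beta u$ we get
\begin{equation}\label{qN}
e^{-N\sigma}\le q_N\le(1+N\sigma/\kappa)^{-\kappa}.
\end{equation}
Put $b_N=d_Ne^{N\sigma}$. Multiplying \eqref{dm} by $e^{m\sigma}$ gives
\begin{equation}\label{bm}
\sum_{N\mid m}b_N=e^{m\sigma}-E_m,\qquad
E_m=\sum_{\substack{Nj=m\\ N,j\ge2}}b_N\big\{(e^{N\sigma}q_N)^{j-1}-1\big\}.
\end{equation}
We have $b_1=e^\sigma$. Let $m\ge2$ and assume that $b_N\ge0$ for $N<m$. By \eqref{qN}, $E_l\ge0$ for all $l\le m$. By \eqref{bm}, for $2\le N<m$,
\[
b_N\le e^{N\sigma}-b_1\le N\sigma e^{N\sigma}.
\]

Put $V(s)=e^s\psi(s)=e^s-1-s$. Consider the term of $E_l$ with $Nj=l\le m$. Write $s=l\sigma$, $y=(j-1)N\sigma$ and $\nu=\kappa(j-1)$. By \eqref{qN} and Lemma \ref{elem}, this term is at most
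\[
\frac{e^s\,y}{j-1}\big\{(1+y/\nu)^{-\nu}-e^{-y}\big\}\le\frac{2e^s\psi(y)}{\kappa(j-1)^2}\le\frac{2V(s)}{\kappa(j-1)^2}.
\]
Summing over $j$, we obtain
\[
0\le E_l\le\frac{\pi^2}{3\kappa}V(l\sigma),\qquad l\le m .
\]
M\"obius inversion of \eqref{bm} gives
\[
b_m=mM_m(e^\sigma)-\sum_{j\mid m}\mu(j)E_{m/j}.
\]
For $k\ge2$ the product in \eqref{neck} is at least $1/\zeta(2)$, so $mM_m(e^\sigma)\ge6V(m\sigma)/\pi^2$. Moreover $V(s/j)\le V(s)/j^2$, and
\[
\sum_{j:\,\mu(j)=1}\frac1{j^2}=\frac12\Big(\frac{\zeta(2)}{\zeta(4)}+\frac1{\zeta(2)}\Big)=\frac{21}{2\pi^2}.
\]
Hence
\[
b_m\ge V(m\sigma)\Big(\frac6{\pi^2}-\frac7{2\kappa}\Big)>0\qquad\text{for }\kappa\ge6 ,
\]
which completes the induction.

\smallskip
(b) First consider \eqref{dm} with $q_N=3/4$ for all $N$. We claim that some $d_m$ is negative. We use the classical device, going back to Bohr, of twisting by a completely multiplicative function.

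Suppose that all $d_m\ge0$. Then $d_m\le1$ by \eqref{dm}. For $0\le t\le1$ let $\chi_t$ be completely multiplicative, with $\chi_t(p)=-t$ for the six primes $p\le13$ and $\chi_t(p)=0$ for all other primes. The function
\[
Z(t)=\sum_{j\ge1}(3/4)^{j-1}\chi_t(j)
\]
is continuous on $[0,1]$, and $Z(0)=1$. For $t<1$ we have $\sum|\chi_t(m)|=(1-t)^{-6}<\infty$, so \eqref{dual} with $a_m=\chi_t(m)$ gives
\[
(1+t)^{-6}=Z(t)\sum_Nd_N\chi_t(N).
\]
Thus $Z$ has no zero in $[0,1)$, and $Z(1)\ge0$. However, the signs of $\chi_1(1),\dots,\chi_1(13)$ are
\[
+,-,-,+,-,+,-,-,+,+,-,-,- .
\]
The first thirteen terms of $Z(1)$ therefore add up to less than $-0.23$, while the remaining terms contribute at most $4(3/4)^{13}<0.1$. This contradiction proves the claim. Fix $m$ with $d_m<0$.

Now return to $q_N=(1+N\beta u)^{-\kappa}$, and choose $u$ so that $q_1=3/4$. Then $\frac34N^{-\kappa}\le q_N\le\frac34$. Since $d_m$ is a polynomial in $q_1,\dots,q_m$, there is $\kappa_0>0$ such that $d_m<0$ for all $0<\kappa\le\kappa_0$. For such $\kappa$, define a sequence $(a_j)$ supported on the divisors of $m$ by solving the triangular system
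\[
\sum_jq_N^{\,j-1}a_{Nj}=\begin{cases}1,&N=m,\\0,&N\ne m.\end{cases}
\]
The equations with $N\nmid m$ hold automatically. By \eqref{dual}, $\sum_ja_j=d_m<0$. Lemma \ref{real}, applied to $\Lambda_\beta$ with $r=1$, $u_1=u$, $A=\{\lambda\}$ and $B_1=\{0\}$, gives the required systems.
\end{proof}

\section{Conclusion}

We have determined when the usual stochastic order between two parallel systems with independent proportional hazards components is preserved under a decrease in the intensity of a common competing risk. This happens for all pairs of systems exactly when $\Lambda(Nu)\ge N\Lambda(u)$ for all $u>0$ and all positive integers $N$. Each pair is then either never ordered or ordered up to a critical intensity, possibly infinite. For Weibull-G components that differ only in $\alpha$, a common constant can be subtracted in comparisons of the smallest and the largest order statistic, and of no other.

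For Gompertz Makeham components that differ only in $\lambda$, the common Gompertz term can always be reduced. For those that differ only in $\alpha$, the Makeham term can switch the order on and off in any finite pattern of positive values, even when the two series systems have the same distribution. It can be deleted from a valid comparison if $\lambda\ge6\beta$, but not in general if $\lambda/\beta$ is small.

The constructions based on Lemma \ref{real} give no bound on the number of components. We have not computed $\kappa_0$ in Theorem \ref{gm4}, we do not claim that the constant $6$ is the best possible, and the range $\kappa_0<\lambda/\beta<6$ remains open.

\end{document}
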